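\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dec}{\operatorname{dec}}

\begin{document}
\title{The cost of quasi-proper learning of polyhedra with margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed margin $\gamma$, an intersection of $t$ halfspaces can be PAC learned in time polynomial in $t$. We ask how large the degree of this polynomial must be if the hypothesis has to be a polyhedron, with any number of facets. Under the randomized Exponential Time Hypothesis, the answer is $\gamma^{-1\pm o(1)}$. More generally, for $0\le\alpha\le1$, a budget of $t^{O(\gamma^{-\alpha})}$ facets costs degree $\gamma^{-(2-\alpha)\pm o(1)}$. In particular, the exponent in the quasi-proper algorithm of Gottlieb, Kaufman, Kontorovich and Nivasch is essentially optimal for its number of facets.

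We also show that degree $\tilde O(\gamma^{-1/2})$ suffices if the hypothesis need only be convex. Thus no allowance of facets makes quasi-proper learning as fast as improper learning, even improper learning by convex sets.
\end{abstract}

\section{Introduction}

The cost of learning a concept class in the PAC model \citep{Val84} can depend on the form in which the hypothesis must be written. Convex polyhedra with margin are a natural place to study this dependence, because algorithms are known for several kinds of hypotheses.

Suppose that the data lie in the unit ball of $\R^d$ and are labelled, with margin $\gamma$, by an intersection of $t$ halfspaces. The proper learner of \citet{AV06} returns $t$ halfspaces and takes time exponential in $t/\gamma^2$. The improper learner of \citet{KS08} returns a polynomial threshold function of degree $O(\gamma^{-1/2}\log t)$. \citet{GK19} give an improper learner whose runtime depends on $t$ as $t^{O(1/\gamma)}$, and remark that the exponent can be lowered to $O(\gamma^{-1/2})$. Between these two kinds, \citet{GKKN} introduced \emph{quasi-proper} learning, in which the hypothesis is a polyhedron but may have more facets than the target. Given $n$ examples, their algorithm finds a consistent polyhedron with $O(t\log n)$ facets in time $n^{O(\gamma^{-2}\log(1/\gamma))}$.

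So a logarithmic surplus of facets already brings the runtime from exponential to polynomial in $t$, although the degree is about $\gamma^{-2}$ rather than $\gamma^{-1/2}$. What does a larger surplus buy? In particular, can a quasi-proper learner that may use as many facets as it likes be as fast as an improper one?

\paragraph{Our results.}
Our main result (Theorem~\ref{thm:main}) is that it cannot, assuming the randomized Exponential Time Hypothesis (ETH). Consider learners that are polynomial in $d$ and in the inverse accuracy $1/\eps$, and ignore factors depending only on $\gamma$. We prove that a learner with $t^{O(\gamma^{-\alpha})}$ facets and runtime $t^{O(\gamma^{-\beta})}$ must have
\[
\alpha+\beta\ge2 .
\]
Its hypothesis is not required to have any margin. Since the runtime bounds the number of facets, every learner that outputs a polyhedron has $\beta\ge1$.

Two short algorithms, both adapted from known techniques, complete the picture. The first attains $\alpha+\beta=2$ for every $\alpha\in[0,1]$ (Theorem~\ref{thm:alg}). The second outputs a convex set and is faster than any polyhedral learner can be (Theorem~\ref{thm:convex}).

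\begin{center}
\begin{tabular}{ll}
\toprule
Hypothesis & Best exponent of $t$ in the runtime\\
\midrule
polyhedron with $t^{O(1)}$ facets & $\gamma^{-2\pm o(1)}$\\
polyhedron with $t^{O(\gamma^{-\alpha})}$ facets, $0\le\alpha\le1$ & $\gamma^{-(2-\alpha)\pm o(1)}$\\
any polyhedron & $\gamma^{-1\pm o(1)}$\\
any convex set & $O(\gamma^{-1/2}\log(1/\gamma))$\\
\bottomrule
\end{tabular}
\end{center}

For the lower bound, we let the positive examples impose a linear program on the normal vector of each facet. The negative examples force the normal of any useful facet to be sparse. We then construct a constraint system for which a sparse fractional solution can be rounded, even though it satisfies the program only up to the slack that a margin leaves.

\paragraph{Related work.}
The closest lower bounds are those of \citet{GKKN}. They show that the number of facets is NP-hard to approximate, and that under ETH a proper solution needs time nearly exponential in $t/\gamma^2$. \citet{ABFKP08} show that DNF formulas are hard to learn in polynomial time by unions of halfspaces, and \citet{KhS11} show that two halfspaces are hard to learn by any constant number. These results do not bound the exponent of $t$ at a fixed margin. Representation-independent bounds \citep{KSh09,Tie24} apply to improper learners as well, and so cannot separate them from quasi-proper ones. For a single halfspace with margin, \citet{DKM19} prove nearly tight ETH bounds on proper agnostic learning.

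On the algorithmic side, \citet{PV26} learn polyhedra by polyhedra in time $\poly(t,1/\eps,1/\gamma)\cdot 2^{O(\sqrt{d\log(1/\gamma)\log(t/\eps)})}$, which is not polynomial in the dimension. \citet{APS26} learn functions of a few halfspaces by guessing a Gaussian vector correlated with one of the normals and restricting the data to a cap around it. Theorem~\ref{thm:alg} uses their filter. Theorem~\ref{thm:convex} combines the Chebyshev construction of \citet{KS08} with convex polynomial fitting \citep{MLB05}.

Our reduction starts from the parameterized inapproximability theorem of \citet{GLRSW25}; see also \citet{BKM25}. It uses a hash tree in the manner of \citet{Mer87} and \citet{Kil92}, with sparsity taking the place of collision resistance. The use of expanding graphs to amplify a gap in weight goes back to \citet{Uma99}, and our negative examples are modelled on asymmetric set disjointness \citep{MNSW98}.

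\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\nrm{\cdot}$ for the Euclidean norm, and $\one_Y$ for the indicator vector of a set $Y$. All examples lie in the unit ball of $\R^d$, and $0<\gamma\le1/2$.

\paragraph{Polyhedra and learners.}
A $t$-polyhedron is a set $\{x:\min_{i\in[t]}(w_i\cdot x+b_i)\ge0\}$ with $\nrm{w_i}=1$. We refer to its defining halfspaces as facets. It is \emph{$\gamma$-fat} for a labelled set or distribution if the minimum is at least $\gamma$ on positive points and at most $-\gamma$ on negative points. We may assume that $-2\le b_i\le1$.

A learner receives $t,\gamma,\eps$ and examples from a distribution that admits a $\gamma$-fat $t$-polyhedron. With probability at least $3/4$ it must return a hypothesis of error at most $\eps$. The learner is \emph{polyhedral} if its hypothesis is a polyhedron, given as a list of facets.

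\paragraph{Constraint satisfaction.}
A 2-CSP instance $\Psi$ has $k$ constraints, each on two distinct variables ranging over $[M]$. Its value $\val(\Psi)$ is the largest fraction of the constraints that one assignment satisfies. The randomized ETH states that, for some $c>0$, no bounded-error algorithm solves $n$-variable 3SAT in time $O(2^{cn})$.

\begin{theorem}[\citealp{GLRSW25,BKM25}]\label{thm:csp}
Assume the randomized ETH. There is a constant $\sigma\in(0,1)$ such that, for every $\kappa>0$ and computable $F$, no bounded-error algorithm distinguishes $\val(\Psi)=1$ from $\val(\Psi)\le1-\sigma$ in time $F(k)\,M^{O(k^{1-\kappa})}$.
\end{theorem}

These results are proved by reductions from 3SAT, so they hold in the randomized form stated here. Fix an integer $h$. We may assume that $k=B^h$ for an integer $B$ larger than any given constant: repeat the constraints as evenly as possible, which at worst halves $\sigma$. By adding unused symbols, we may assume that $M$ exceeds any given computable function of $k$. We may also assume that every two constraints can be satisfied together, since this is easy to check. We call such instances \emph{prepared}, and write $\sigma$ for their gap.

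\paragraph{Expanding codes.}
A code is a map $\Gamma:X\to[Q]^\ell$. We identify the word $\Gamma(x)$ with its set of $\ell$ \emph{cells} $(i,\Gamma(x)_i)$, one in each row of the table $[\ell]\times[Q]$. For $f:X\to\R$, put $\Gamma f=\sum_xf(x)\one_{\Gamma(x)}$. The code is \emph{$(q,\eta)$-expanding} if the words of any $j\le q$ distinct elements together occupy at least $(1-\eta)\ell j$ cells. The following facts are standard; the second and third follow the argument of \citet{BGIKS08}.

\begin{lemma}\label{lem:code}
Let $0<\eta<1/4$, and let $q$ be a positive integer.
\begin{enumerate}
\item A uniformly random code fails to be $(q,\eta)$-expanding with probability at most $2|X|\,(eq/(\eta Q))^{\eta\ell}$.
\end{enumerate}
If $\Gamma$ is $(q,\eta)$-expanding, then:
\begin{enumerate}
\setcounter{enumi}{1}
\item For every distribution $\mu$ supported on at most $q$ elements, there is a map $\dec:[\ell]\times[Q]\to X$ such that $\Pr[\dec(i,\Gamma(x)_i)\ne x]\le\eta$, where $x\sim\mu$ and $i\in[\ell]$ is uniform.
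\item If $f$ has at most $q$ nonzero values, then $\nrm{\Gamma f}_1\ge\ell\nrm f_1/2$.
\item If $H$ is a set of at most $q\ell/4$ cells, then fewer than $q$ elements $x$ have $|\Gamma(x)\cap H|\ge\ell/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, we may assume that the stated bound is below $1$. Fix $j\le q$ elements and reveal their $\ell j$ cells in turn. Each repeats an earlier cell with conditional probability at most $q/Q$. So $s=\lceil\eta\ell j\rceil$ repeats occur with probability at most $\binom{\ell j}{s}(q/Q)^s\le(eq/(\eta Q))^{\eta\ell j}$. Multiply by $|X|^j$ and sum over $j\ge1$.

For the second, list the support as $x_1,x_2,\dots$ in order of nonincreasing probability. Decode each cell to the first element whose word contains it, and arbitrarily if there is none. Let $a_j$ count the cells of $\Gamma(x_j)$ not decoded to $x_j$. Expansion gives $a_1+\dots+a_j\le\eta\ell j$ for all $j$, and summation by parts gives $\sum_j\mu(x_j)a_j\le\eta\ell$.

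For the third, scale so that $\nrm f_1=1$ and take $\mu=|f|$. The triangle inequality in each cell gives $\nrm{\Gamma f}_1\ge\sum_j\mu(x_j)(\ell-2a_j)\ge(1-2\eta)\ell$.

For the fourth, $q$ such elements would occupy at most $|H|+q\ell/2<(1-\eta)q\ell$ cells.
\end{proof}

\section{Hardness of computing and learning polyhedra}\label{sec:hard}

In this section we prove the main result. Its first item concerns learning. Its second concerns the problem solved in \citet[Theorem 3.3]{GKKN}. Constants hidden in the exponents do not depend on $\gamma$.

\begin{theorem}\label{thm:main}
Assume the randomized ETH, and let $F$ be any computable function.
\begin{enumerate}
\item Let $\alpha,\beta\ge0$ with $\alpha+\beta<2$. No polyhedral learner for $\gamma$-fat $t$-polyhedra has both
\[
\text{at most }\ F(\gamma)\,(d/\eps)^{O(1)}\,t^{O(\gamma^{-\alpha})}\ \text{ facets}
\quad\text{and}\quad
\text{runtime }\ F(\gamma)\,(d/\eps)^{O(1)}\,t^{O(\gamma^{-\beta})}.
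\]
In particular, for $\beta<1$ no polyhedral learner has this runtime.
\item Let $0\le\beta<2$. Given $n$ labelled points that admit a $\gamma$-fat $t$-polyhedron, a consistent polyhedron with $F(\gamma)(t\log n)^{O(1)}$ facets cannot be found in time $F(\gamma)(nd)^{O(\gamma^{-\beta})}$.
\end{enumerate}
\end{theorem}

Both items follow from one reduction. Its parameter $Q$ controls the number of facets that we rule out.

\begin{theorem}\label{thm:gap}
For every $h\ge3$ there are constants $c,C>0$ with the following property. Let $\Psi$ be a prepared instance with $k=B^h$, and let $Q$ be an integer with $C\le Q\le k/B$. A randomized algorithm computes an integer $t$ with $M\le t\le M^{CB^2}$, and in time $t^{CQ\log k}$ lists a labelled set $S=S^+\cup S^-$ of rational points in the unit ball of $\R^d$. With $\gamma=1/\lceil CB\sqrt{kQ}\,\rceil$, we have
\[
d\le C\gamma^{-2}\log t,\qquad |S^+|\le t^{CQ(\log k)/B},
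\]
and with probability at least $0.99$ both of the following hold.
\begin{enumerate}
\item If $\val(\Psi)=1$, then $S$ admits a $\gamma$-fat $t$-polyhedron.
\item If $\val(\Psi)\le1-\sigma$, then every closed halfspace containing $S^+$ excludes at most a $t^{-cQ}$ fraction of $S^-$.
\end{enumerate}
\end{theorem}

For large $h$, factors of $B=k^{1/h}$ are negligible. The theorem then says that getting below $t^{cQ}$ facets takes time about $t^k$, while $\gamma^{-2}\approx kQ$. Note that $\gamma$ does not depend on $M$, and that $|S^+|$ is much smaller than $t^{cQ}$. The latter fact is what lets us handle learners whose number of facets is polynomial in $1/\eps$.

Throughout the construction, hidden constants may depend on $h$. Set $r=2h+1$, and fix $\eta$ such that $1/\eta$ is an integer and $60r^2\eta<\sigma$. Put $q=\lfloor\eta Q/6\rfloor$. Taking $C\ge6/\eta$ ensures that $q\ge\eta Q/12$.

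\subsection{Rounding sparse fractional solutions}

We first replace $\Psi$ by a system of tests on $O(k)$ variables. Let $\Sigma=[M]^B$ and $D=2B/\eta$, and draw a random code $g=(g_1,\dots,g_D):\Sigma\to[M]^D$. By Lemma~\ref{lem:code}, it fails to be $(q,\eta)$-expanding with probability at most $2M^B(eq/(\eta M))^{2B}$. This tends to $0$ as $M$ grows, and we assume from now on that $g$ is expanding.

Take a complete $B$-ary tree of height $h$ whose leaves are the constraints of $\Psi$. For each node $p$ of height $j$ and each sequence of \emph{seeds} $(s_1,\dots,s_j)\in[D]^j$, introduce a \emph{tree variable} $V_{p,s_1\dots s_j}$ with values in $\Sigma$. At a leaf, the first two coordinates are meant to be the values of the two variables of its constraint. At a node $p$ with children $p_1,\dots,p_B$, the intended value is given by
\begin{equation}\label{eq:tree}
(V_{p,s_1\dots s_j})_i=g_{s_j}(V_{p_i,s_1\dots s_{j-1}}),\qquad i\in[B].
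\end{equation}
There are $k(2/\eta)^j\ge k$ tree variables at height $j$. Their total number $K$ is a constant integer multiple of $k$.

A random \emph{test} is chosen as follows. Pick a uniform leaf $e$, a uniform one $\xi$ of its two variables, a uniform leaf $e'$ among those containing $\xi$, and a uniform $s\in[D]^h$. The test reads the at most $r$ tree variables on the paths from $e$ and $e'$ to the root, indexed by the prefixes of $s$. It accepts if the two leaf values satisfy their constraints and agree on $\xi$, and \eqref{eq:tree} holds along every edge of the two paths.

The leaf $e'$ is uniformly distributed too, so the variable read at any given position is uniform among those of its height. Every test accepts some assignment, because $\Psi$ is prepared. If $\Psi$ is satisfiable, then a single assignment is accepted by all tests. The next lemma gives a converse for fractional assignments of small support.

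\begin{lemma}\label{lem:tree}
Suppose that all but at most $\eta k$ tree variables are declared good, and that each good variable $v$ has a distribution $\mu_v$ supported on at most $q$ elements of $\Sigma$. Suppose that each test reading only good variables has a distribution over its accepted assignments, whose marginal at each $v$ is within total variation distance $\eta'$ of $\mu_v$. Then $\val(\Psi)\ge1-2r(2\eta+\eta')$.
\end{lemma}

\begin{proof}
For good $v$, let $\dec_v$ be the map given by Lemma~\ref{lem:code}(2) for $g$ and $\mu_v$. For the other variables, choose $\mu_v$ and $\dec_v$ arbitrarily. Seeds $s\in[D]^h$ and a root value $x\in\Sigma$ now determine values at all nodes, from the top down: if a node of height $j$ has value $x'$, the variable $v$ at its $i$th child receives $\dec_v(s_j,x'_i)$. Say that $(s,x)$ \emph{passes} $(e,\xi,e')$ if the resulting values at $e$ and $e'$ satisfy their constraints and agree on $\xi$.

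Choose a random test. It reads only good variables, except with probability at most $r\eta$. When it does, draw an accepted assignment $(x_v)$ from its distribution, and let $x$ be the root value. Decoding reproduces this assignment along both paths, unless
\[
\dec_v(s_j,g_{s_j}(x_v))\ne x_v
\]
for some variable $v$ on them, of height $j-1<h$. The seed $s_j$ is independent of the identity of $v$, and given the test, the law of $x_v$ is within $\eta'$ of $\mu_v$. So each of the $2h$ positions contributes probability at most $\eta+\eta'$ to this event.

Now draw $x$ instead from the distribution $\mu_v$ of the root variable indexed by $s$. This costs another $\eta'$, so $(s,x)$ fails to pass with probability at most $r(2\eta+\eta')$. In the new experiment, $(s,x)$ is independent of $(e,\xi,e')$. Hence some fixed $(s,x)$ satisfies the same bound.

Finally, give each variable $\xi$ of $\Psi$ the value decoded for it at a random leaf $e'_\xi$ containing it. A constraint $e$ is satisfied whenever $(e,\xi,e'_\xi)$ is passed for both of its variables $\xi$. The expected fraction of violated constraints is therefore at most $2r(2\eta+\eta')$.
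\end{proof}

\subsection{The point set}

We now encode assignments as normal vectors. Set
\[
L=\left\lceil\frac{4B^2\log_2M}{\eta k}\right\rceil,\qquad
\ell=\frac{kL}{B},\qquad
\Lambda=\frac{KB}{k},\qquad
t=8^{KL},\qquad
\theta=\eta\ell .
\]
Thus $\Lambda=\Theta(B)$ is an integer and $KL=\Lambda\ell$. For fixed $k$ we have $L\to\infty$ as $M\to\infty$, and $M\le t\le M^{O(B^2)}$ once $M$ is large.

\paragraph{Encodings.}
Let $X=\Sigma\times[8^L]$, and call the second component the \emph{salt}. Draw a random code $\Gamma:X\to[Q]^\ell$. A \emph{pattern} is a set of $QL$ cells in distinct rows of $[\ell]\times[Q]$; patterns exist because $Q\le k/B$. We need two properties:
\begin{enumerate}
\item[(a)] $\Gamma$ is $(q,\eta)$-expanding.
\item[(b)] For every $x\in\Sigma$ and every pattern, some salt $j$ makes $\Gamma(x,j)$ disjoint from the pattern.
\end{enumerate}
For large $B$ we have $\eta\ell\ge\max\{6L,\,4B\log_2M\}$. So (a) fails with probability at most $2M^B8^L2^{-\eta\ell}\le2M^{-B}$. A random word avoids a given pattern with probability $(1-1/Q)^{QL}\ge4^{-L}$. So (b) fails with probability at most $M^B2^{Q\ell}\exp(-2^L)$. Both bounds tend to $0$ as $M$ grows. Thus (a), (b) and the expansion of $g$ all hold with probability at least $0.99$, and we assume that they do.

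Let $I=[K]\times[\ell]\times[Q]$, so that each tree variable owns a \emph{block} of $Q\ell$ cells. An \emph{encoding} of an assignment to some tree variables is obtained by choosing a salt for each of them, and writing the indicator vector of the corresponding word in its block.

\paragraph{Inequalities.}
We list inequalities $z\cdot u\ge\lambda$ on $u\in\R^I$, of two types.
\begin{enumerate}
\item[(I)] For each $Y\subseteq I$ with $|Y|\le Q\ell$, including $Y=\emptyset$, take $z=2\Lambda\one_Y$ and $\lambda=0$.
\item[(II)] For each test, take every $z$ that is supported on the blocks it reads and has entries in $\eta\mathbb Z\cap[-1,1]$. Let $\lambda$ be the minimum of $z\cdot u$ over all encodings $u$ of assignments that the test accepts.
\end{enumerate}

\paragraph{Points.}
Let $d=|I|+1$ and $\omega=\lceil\sqrt{K\ell}\,\rceil$. Each listed inequality gives a positive point
\[
\frac1N\Bigl(z,\ \frac{\theta-\lambda}{\omega}\Bigr).
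\]
Each choice of one pattern in every block gives a negative point $(y,0)/N$, where $y$ is the indicator vector of the $KQL=\Lambda Q\ell$ chosen cells. Since $|\lambda|\le r\ell$, an integer $N=O(B\sqrt{Q\ell})$ places all these points in the unit ball.

There are at most $(eK)^{Q\ell}$ inequalities of type I. There are $O(k^3)$ tests, each with at most $(3/\eta)^{rQ\ell}$ inequalities of type II. As $\ell=O((\log t)/B)$, we obtain
\[
|S^+|\le t^{O(Q(\log k)/B)},\qquad
|S^-|\le\binom{KQ\ell}{KQL}\le t^{O(Q\log k)},\qquad
d=O(kQ\log t).
\]
Each $\lambda$ can be found by trying at most $|X|^r\le t^{O(1)}$ encodings. So $S$ can be listed in time $t^{O(Q\log k)}$.

\begin{lemma}\label{lem:yes}
If $\val(\Psi)=1$, then $S$ admits a $t$-polyhedron with margin $\Omega\bigl(1/(B\sqrt{kQ})\bigr)$.
\end{lemma}

\begin{proof}
Fix an assignment accepted by all tests. Each of the $t$ choices of salts gives an encoding $u$ of it, and we take the halfspace $\{x:(u,\omega)\cdot x\ge\theta/(2N)\}$. Every such $u$ satisfies all listed inequalities, so $(u,\omega)\cdot x\ge\theta/N$ on $S^+$. By (b), for each $x\in S^-$ some choice of salts gives $(u,\omega)\cdot x=0$. Since $\nrm{(u,\omega)}\le2\omega$, the margin is at least
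\[
\frac{\theta}{4N\omega}=\Omega\left(\frac{\ell}{B\sqrt{Q\ell}\,\sqrt{k\ell}}\right).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:no}
Let $\delta=\eta^2k/(144K)$. If a closed halfspace contains $S^+$ and excludes at least an $e^{-\delta KQL}$ fraction of $S^-$, then $\val(\Psi)>1-\sigma$.
\end{lemma}

\begin{proof}
Write the halfspace as $\{x:(u,u_0\omega)\cdot x\ge b/N\}$. Then $z\cdot u+u_0(\theta-\lambda)\ge b$ for every listed inequality, and $y\cdot u<b$ for every excluded $y$. We extract from $u$ the distributions required by Lemma~\ref{lem:tree}.

\medskip\noindent\emph{Step 1: $u$ nearly satisfies the inequalities.}
The type I inequality with $Y=\emptyset$ gives $b\le u_0\theta$. Take an excluded $y$ and split its cells into $\Lambda$ sets of size $Q\ell$. Averaging their type I inequalities gives $2y\cdot u+u_0\theta\ge b$, and so $b>-u_0\theta$. It follows that $u_0>0$, and we rescale to $u_0=1$. Now $|b|\le\theta$, and
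\begin{equation}\label{eq:slack}
z\cdot u\ge\lambda-2\theta\qquad\text{for every listed inequality.}
\end{equation}
By \eqref{eq:slack}, the negative entries of $u$ in any $Q\ell$ cells sum to at least $-\theta/\Lambda$. So if $u^+$ is the positive part of $u$, then
\begin{equation}\label{eq:small}
y\cdot u^+\le y\cdot u+\theta<2\theta\qquad\text{for every excluded }y.
\end{equation}

\noindent\emph{Step 2: most blocks of $u$ are sparse.}
Let $H_v$ be the set of cells in the block of $v$ where $u\ge\eta/Q$, and let $p_v=|H_v|/(Q\ell)$. Consider the function $\phi=\exp(-Qu^+/\eta)$ on cells. Its average over the block of $v$ is at most $1-(1-1/e)p_v\le e^{-p_v/2}$.

For a uniformly random pattern in this block, the expected product of $\phi$ over its cells is the mean of the products of $QL$ distinct row averages. By Maclaurin's inequality, this is at most the block average raised to the power $QL$. The patterns of a uniformly random negative point are independent across blocks. So \eqref{eq:small} and Markov's inequality give
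\[
e^{-\delta KQL}\le e^{2\theta Q/\eta}\;\E\exp(-Q\,y\cdot u^+/\eta)
\le\exp\Bigl(2Q\ell-\frac{QL}2\sum_vp_v\Bigr).
\]
Hence $\sum_vp_v\le2\delta K+4k/B\le3\delta K$, as $B$ is large. Declare $v$ good if $|H_v|\le q\ell/4$. Any other variable has $p_v>\eta/48$, so there are at most $144\delta K/\eta=\eta k$ of those. For good $v$, Lemma~\ref{lem:code}(4) shows that
\[
T_v=\{x\in X:|\Gamma(x)\cap H_v|\ge\ell/2\}
\]
has fewer than $q$ elements.

\medskip\noindent\emph{Step 3: each test sees nearly a mixture of accepted assignments.}
Fix a test. Let $u'$ be the restriction of $u$ to its blocks, let $P$ be the convex hull of the encodings of its accepted assignments, and let $\Delta$ be the $\ell_1$ distance from $u'$ to $P$. By duality, some $z$ with $\nrm z_\infty\le1$ has $z\cdot(p-u')\ge\Delta$ for all $p\in P$. Round its entries to the nearest multiples of $\eta$, obtaining $z'$. The $\ell_1$ diameter of $P$ is at most $2r\ell$, so $\nrm{p-u'}_1\le\Delta+2r\ell$ on $P$. Applying \eqref{eq:slack} to the type II inequality of $z'$, we get
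\[
2\eta\ell\ \ge\ \min_{p\in P}z'\cdot(p-u')\ \ge\ \Delta-\frac\eta2(\Delta+2r\ell).
\]
Therefore $\Delta\le2r\eta\ell$. In other words, the test has a distribution over accepted assignments and salts whose marginals $\nu_v$ on $X$ satisfy
\begin{equation}\label{eq:close}
\nrm{\Gamma\nu_v-u_v}_1\le2r\eta\ell,
\end{equation}
where $u_v$ is the block of $u$ belonging to $v$.

\medskip\noindent\emph{Step 4: different tests agree on good variables.}
Let $v$ be good. The entries of $u_v$ outside $H_v$ sum to at most $\eta\ell$. By \eqref{eq:close}, those of $\Gamma\nu_v$ sum to at most $3r\eta\ell$. Every $x\notin T_v$ has more than $\ell/2$ cells outside $H_v$, and so
\begin{equation}\label{eq:tail}
\nu_v(X\setminus T_v)\le6r\eta .
\end{equation}
Let $\nu_v$ and $\nu'_v$ come from two tests that read $v$. Write $\nu_v-\nu'_v=f+f'$, with $f$ supported on $T_v$ and $f'$ on its complement. By \eqref{eq:tail}, $\nrm{f'}_1\le12r\eta$. By \eqref{eq:close},
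\[
\nrm{\Gamma f}_1\le4r\eta\ell+\ell\nrm{f'}_1\le16r\eta\ell .
\]
Lemma~\ref{lem:code}(3) now gives $\nrm f_1\le32r\eta$. Thus $\nu_v$ and $\nu'_v$ are within total variation distance $22r\eta$.

Fix one test that reads $v$. Define $\mu_v$ by conditioning its marginal on $T_v$ and discarding the salt. Then $\mu_v$ is supported on at most $q$ values, and it is within $28r\eta$ of the marginal on $\Sigma$ of every test that reads $v$. Lemma~\ref{lem:tree} yields
\[
\val(\Psi)\ge1-2r(2+28r)\eta\ge1-60r^2\eta>1-\sigma.\qedhere
\]
\end{proof}

Since $\delta$ is a constant and $e^{-\delta KQL}=t^{-\delta Q/\ln8}$, Lemmas~\ref{lem:yes} and~\ref{lem:no} complete the proof of Theorem~\ref{thm:gap}.

\subsection{The lower bound}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Suppose that a learner as in the first item exists. The runtime bounds the number of facets, so we may assume that $\alpha\le\beta$, and hence $\alpha<1$. Choose $\alpha'\in(\alpha,1)$ such that $\beta'=2-\alpha'>\beta$. We apply Theorem~\ref{thm:gap} with $Q=\lceil k^{\alpha'/\beta'}\rceil$, which gives $1/\gamma=\Theta(k^{1/\beta'+1/h})$. For a large enough constant $h$, there is a $\kappa>0$ such that, as $k$ grows,
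\begin{equation}\label{eq:params}
Q\le k/B,\qquad\gamma^{-\alpha}=o(Q),\qquad B^2(Q\log k+\gamma^{-\beta})=O(k^{1-\kappa}).
\end{equation}
Take $M$ large enough that $F(\gamma)\le t$ and $d\le t$.

Run the learner with $\eps=1/(4|S^+|)$ on the distribution that spreads mass $1/2$ uniformly over each of $S^+$ and $S^-$. Since $1/\eps=t^{o(Q)}$, its bound on the number of facets is $t^{o(Q)}$, which is less than $t^{cQ}/2$ for large $k$. Accept $\Psi$ if the learner stops within its time bound and returns a polyhedron with fewer than $t^{cQ}/2$ facets and error at most $\eps$. The error can be computed exactly from $S$.

Condition on the success of the reduction. If $\val(\Psi)=1$, we accept with probability at least $3/4$. Suppose that $\val(\Psi)\le1-\sigma$. A polyhedron of error at most $\eps$ contains all of $S^+$ and excludes at least half of $S^-$. Each of its facets excludes at most a $t^{-cQ}$ fraction of $S^-$, so it has at least $t^{cQ}/2$ facets, and we reject. The total time is $t^{O(Q\log k+\gamma^{-\beta})}$, which is $M^{O(k^{1-\kappa})}$ by \eqref{eq:params}. This contradicts Theorem~\ref{thm:csp}.

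For the second item, let $Q$ be a large constant and run the algorithm on $S$ itself, so that $n\le t^{O(\log k)}$. For large $M$, its bound on the number of facets is a fixed power of $t$, which is below $t^{cQ}$ by the choice of $Q$. So it again decides $\Psi$. Its runtime is $M^{O(B^2\gamma^{-\beta}\log k)}$ with $1/\gamma=O(k^{1/2+1/h})$. Since $\beta<2$, this contradicts Theorem~\ref{thm:csp} for large $h$.
\hfill$\blacksquare$

\section{Algorithms}

In this section we show that Theorem~\ref{thm:main} is tight, and that it fails for convex hypotheses.

\subsection{Polyhedral hypotheses}

Setting $\rho=\gamma^{-\alpha}$ in the next theorem attains $\alpha+\beta=2$.

\begin{theorem}\label{thm:alg}
Let $1\le\rho\le1/\gamma$. Given $n$ labelled points that admit a $\gamma$-fat $t$-polyhedron, we can compute with high probability a $(\gamma/8)$-fat polyhedron for them with $(t/\gamma)^{O(\rho)}\log n$ facets, in time $\poly(n,d)\,(t/\gamma)^{O(1/(\rho\gamma^2))}$. With $n=(t/\gamma)^{O(\rho)}\,\tilde O(1/\eps)$ examples, this is a polyhedral learner.
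\end{theorem}

Each facet will separate the positive points from the centroid of a large set of negative points. The following lemma, a form of the filter of \citet{APS26}, finds that set. For $y$ in the unit ball, write $\hat y=(y,\sqrt{1-\nrm y^2})$.

\begin{lemma}\label{lem:cap}
Let $f(x)=w\cdot x+b$ with $\nrm w=1$, and suppose that $f\le-\gamma$ on at least a $1/t$ fraction of a finite set $Y$ in the unit ball. Sort $Y$ by decreasing $g\cdot\hat y$, where $g$ is a standard Gaussian vector. With probability at least $(t/\gamma)^{-O(1/(\rho\gamma^2))}$, some prefix of length at least $(t/\gamma)^{-O(\rho)}|Y|$ has a centroid at which $f\le\gamma/2$.
\end{lemma}

\begin{proof}
Put $A=\ln(8t/\gamma)$, $\tau=\sqrt{\rho A}$ and $s=A/(\tau\gamma)$. Let $\bar\Phi$ be the standard Gaussian upper tail, and let $p=\bar\Phi(\tau)/(4t)=(t/\gamma)^{-O(\rho)}$. Consider the prefix $Y'=\{y\in Y:g\cdot\hat y\ge\tau+s(b+\gamma)\}$.

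Suppose first that $g$ has mean $-s(w,0)$ instead of $0$. Then $y\in Y'$ with probability $\bar\Phi(\tau+s(\gamma+f(y)))$. This is at least $\bar\Phi(\tau)$ if $f(y)\le-\gamma$. It is at most $e^{-\tau s\gamma}\bar\Phi(\tau)=\gamma\bar\Phi(\tau)/(8t)$ if $f(y)>0$. So
\[
Z=|Y'|-\frac4\gamma\,\bigl|\{y\in Y':f(y)>0\}\bigr|
\]
has expectation at least $2p|Y|$. Since $Z\le|Y|$, we have $Z\ge p|Y|$ with probability at least $p$. In that event $|Y'|\ge p|Y|$, and $f>0$ on at most a $\gamma/4$ fraction of $Y'$. As $f\le2$ on the ball, $f\le\gamma/2$ at the centroid.

The likelihood ratio of the shifted Gaussian to the standard one has second moment $e^{s^2}$. By Cauchy--Schwarz, the event has probability at least $p^2e^{-s^2}$ under the standard Gaussian. The lemma follows, because $s^2=A/(\rho\gamma^2)$ and $\rho\le1/(\rho\gamma^2)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:alg}.}
We may assume that there is a positive point. Let $Y$ be the set of negative points not yet removed. Some facet $f$ of the target satisfies the hypothesis of Lemma~\ref{lem:cap}. Draw $(t/\gamma)^{O(1/(\rho\gamma^2))}\log n$ Gaussian vectors and examine all prefixes for each. With high probability, some long prefix has its centroid at distance at least $\gamma/2$ from the convex hull of the positive points, on which $f\ge\gamma$.

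For such a prefix, convex programming finds an affine function $f'$ with unit gradient that is at least $\gamma/8$ on the positive points and at most $-\gamma/4$ at the centroid. Since $f'\ge-2$ on the ball, $f'\le-\gamma/8$ on at least a $\gamma/16$ fraction of the prefix. Among all the functions found, keep the one that is at most $-\gamma/8$ on the most points of $Y$, and remove those points. Each round removes a $(t/\gamma)^{-O(\rho)}$ fraction of $Y$, which gives the stated number of facets and runtime.

By \citet[Theorems 2.1 and 2.2]{GKKN}, with probability $0.99$ every $R$-polyhedron that is $(\gamma/8)$-fat for $n$ random examples has error $O(\gamma^{-2}R\log R\,(\log n)^2/n)$. This gives the sample size.
\hfill$\blacksquare$

\subsection{Convex hypotheses}

\begin{theorem}\label{thm:convex}
There is a learner for $\gamma$-fat $t$-polyhedra that outputs a convex set and runs in time $\poly(d,1/\eps)\,(t/\gamma)^{O(\gamma^{-1/2}\log(1/\gamma))}$.
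\end{theorem}

\begin{proof}
Take $n\ge t$ examples, and independently a Johnson--Lindenstrauss map $\Pi$ into dimension $d'=O(\gamma^{-2}\log n)$. With high probability, $\nrm{\Pi x}\le2$ and $|\Pi w_i\cdot\Pi x-w_i\cdot x|\le\gamma/2$ for all examples $x$ and all $i$ \citep[Lemma 2.3]{GKKN}. Put $f_i(x')=-(\Pi w_i\cdot x'+b_i)$. On projected positive examples every $f_i$ lies in $[-3,0]$. On each projected negative example some $f_i$ is at least $\gamma/2$.

Let $T(s)=T_m(1+2s/3)$, where $T_m$ is the Chebyshev polynomial of degree $m$, and define
\[
p(s)=\int_0^s(s-s')\,T(s')^2\,ds' .
\]
Then $p''=T^2$, $p\ge0$ everywhere, and $p\le5$ on $[-3,0]$. For $s\ge\gamma/2$ we have $p(s)\ge\gamma^2T(\gamma/4)^2/32$, and $T(\gamma/4)\ge\frac12(1+\sqrt{\gamma/3})^m$. So some $m=O(\gamma^{-1/2}\log(t/\gamma))$ makes $p(s)\ge20t$ there. The polynomial $G=\sum_ip\circ f_i$ is thus at most $5t$ on the positive examples and at least $20t$ on the negative ones. Moreover,
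\[
v^{\mathsf T}\nabla^2G(x')\,v=\sum_i\bigl(T(f_i(x'))\;\Pi w_i\cdot v\bigr)^2
\]
is a sum of squares in $(x',v)$.

These three properties define a feasible semidefinite program in the coefficients of a polynomial of degree $j=2m+2$. Its size is polynomial in $n$ and in the number of monomials, which is
\[
W=\binom{d'+j}{j}\le\Bigl(O(\gamma^{-2})\Bigl(1+\frac{\ln n}{2j}\Bigr)\Bigr)^j\le\gamma^{-O(m)}\sqrt n .
\]
The solution exhibited above has norm at most $2^{\poly(W)}$. So in polynomial time, the ellipsoid method finds a polynomial that meets the bounds on values to within $1$, and whose Hessian is $\succeq-\mathrm{Id}$ on the ball of radius $2$. Adding $\nrm{x'}^2$ gives a polynomial $G'$ that is convex on that ball. The set $\{x:\nrm{\Pi x}\le2,\ G'(\Pi x)\le15t\}$ is convex and consistent with the sample. For fixed $\Pi$, such sets have VC-dimension at most $W$, so $n=\gamma^{-O(m)}\eps^{-3}$ examples suffice.
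\end{proof}

\section{Conclusions and future directions}

Under the randomized ETH, we have determined the exponent of quasi-proper learning for each facet budget $t^{O(\gamma^{-\alpha})}$, up to a factor of $\gamma^{-o(1)}$. Our reduction asks the learner for accuracy inverse polynomial in $t$. We do not know whether the same tradeoff holds for constant $\eps$, where the hypothesis may sacrifice a fixed fraction of the positive points. The reduction also takes $t$ much larger than $1/\gamma$, and so it does not determine the cost of a polyhedral hypothesis when $t$ is constant.

\begin{thebibliography}{99}
\small
\bibitem[Alekhnovich et~al.(2008)]{ABFKP08} M.~Alekhnovich, M.~Braverman, V.~Feldman, A.~Klivans and T.~Pitassi. The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem[Alman et~al.(2026)]{APS26} J.~Alman, S.~Patel and R.~Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
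\bibitem[Arriaga and Vempala(2006)]{AV06} R.~Arriaga and S.~Vempala. An algorithmic theory of learning: Robust concepts and random projection. \emph{Machine Learning} 63, 2006.
\bibitem[Bafna et~al.(2025)]{BKM25} M.~Bafna, Karthik C.~S. and D.~Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. \emph{STOC}, 2025.
\bibitem[Berinde et~al.(2008)]{BGIKS08} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff and M.~Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. \emph{Allerton}, 2008.
\bibitem[Diakonikolas et~al.(2019)]{DKM19} I.~Diakonikolas, D.~Kane and P.~Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.
\bibitem[Goel and Klivans(2019)]{GK19} S.~Goel and A.~Klivans. Learning neural networks with two nonlinear layers in polynomial time. \emph{COLT}, 2019. arXiv:1709.06010.
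\bibitem[Gottlieb et~al.(2018)]{GKKN} L.~Gottlieb, E.~Kaufman, A.~Kontorovich and G.~Nivasch. Learning convex polyhedra with margin. arXiv:1805.09719, 2018. Numbering refers to the version of November 2021.
\bibitem[Guruswami et~al.(2025)]{GLRSW25} V.~Guruswami, B.~Lin, X.~Ren, Y.~Sun and K.~Wu. Almost optimal time lower bound for approximating parameterized CSP assuming ETH. \emph{STOC}, 2025.
\bibitem[Khot and Saket(2011)]{KhS11} S.~Khot and R.~Saket. On the hardness of learning intersections of two halfspaces. \emph{J. Comput. Syst. Sci.} 77, 2011.
\bibitem[Kilian(1992)]{Kil92} J.~Kilian. A note on efficient zero-knowledge proofs and arguments. \emph{STOC}, 1992.
\bibitem[Klivans and Servedio(2008)]{KS08} A.~Klivans and R.~Servedio. Learning intersections of halfspaces with a margin. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem[Klivans and Sherstov(2009)]{KSh09} A.~Klivans and A.~Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.} 75, 2009.
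\bibitem[Magnani et~al.(2005)]{MLB05} A.~Magnani, S.~Lall and S.~Boyd. Tractable fitting with convex polynomials via sum-of-squares. \emph{CDC}, 2005.
\bibitem[Merkle(1987)]{Mer87} R.~Merkle. A digital signature based on a conventional encryption function. \emph{CRYPTO}, 1987.
\bibitem[Miltersen et~al.(1998)]{MNSW98} P.~B. Miltersen, N.~Nisan, S.~Safra and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. Syst. Sci.} 57, 1998.
\bibitem[Patel and Vempala(2026)]{PV26} S.~Patel and S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
\bibitem[Tiegel(2024)]{Tie24} S.~Tiegel. Improved hardness results for learning intersections of halfspaces. arXiv:2402.15995, 2024.
\bibitem[Umans(1999)]{Uma99} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. \emph{FOCS}, 1999.
\bibitem[Valiant(1984)]{Val84} L.~Valiant. A theory of the learnable. \emph{Commun. ACM} 27, 1984.
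\end{thebibliography}

\end{document}
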